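# Kernel Tails and the Consistency of Spectral Clustering

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consistency proofs for spectral clustering assume a rapidly decaying kernel. For samples from finitely many disjoint $d$-dimensional manifolds, we determine how much decay is needed. Take weights $\eta(|x-y|/h)$. The algorithm labels every point correctly, for all such models and all $h\to0$ with $nh^d/\log n\to\infty$, if and only if $\eta(|z|)$ is proportional to a density on $\mathbb R^d$ in the domain of attraction of the Gaussian law. For tails $t^{-\beta}$ this means $\beta\ge d+2$. For these tails, and for the Gaussian kernel, the bandwidth needs no lower bound at all. When $d+1\le\beta<d+2$, the minimum normalized cut still finds the manifolds, while its spectral relaxation can misplace a fixed fraction of the points.

## 1. Introduction

The usual explanation of spectral clustering is perturbative. Edges between clusters carry little weight, so the graph Laplacian is nearly block diagonal, and its first eigenvectors should be nearly indicators [14]. Wang [18] develops this argument for separated $d$-dimensional manifolds. He uses a Gaussian kernel with $h\to0$ and $\sqrt n\,h^{5d+3}\to\infty$, and attributes the success of the argument to the exponential decay of the kernel. We ask the converse question: **for which kernels is his conclusion true?**

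Much is known about sufficient conditions. Von Luxburg et al. [13] treat a fixed kernel, and Schiebinger et al. [15] treat mixtures with small overlap. Arias-Castro [3] proves exact recovery of separated surfaces with rapidly decaying kernels. García Trillos and Slepčev [10] allow any monotone kernel with a finite second moment, on a connected Euclidean domain. The sharper spectral estimates in [5, 6, 7] use compactly supported or Gaussian kernels. The results with vanishing bandwidth keep $h$ at or above the connectivity scale $(\log n/n)^{1/d}$.

It is also known that tails heavier than $t^{-d-2}$ lead to fractional Laplacians [2], and that continuum nonlocal energies localize under a concentration condition on the kernel [4]. These facts suggest the exponent $d+2$. They do not decide the clustering problem, since a nonlocal operator may well have the right sign pattern. We know of no earlier necessary and sufficient condition.

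We show that the condition is

$$\lim_{t\to\infty}\frac{t^{d+2}\eta(t)}{\int_0^t s^{d+1}\eta(s)\,ds}=0,\tag{F}$$

which is the classical criterion for attraction to the Gaussian law [9, XVII.5]. It admits kernels of infinite variance. More generally, for a sequence of kernels of varying shape, consistency is equivalent to a Lindeberg-type condition (Theorem 3.5).

Sufficiency comes from a finite-sample bound on eigenvectors in the uniform norm (Theorem 3.2). That bound holds for all monotone kernels on a single event, and it removes the lower bound on the bandwidth for the usual kernels (Corollary 3.3).

## 2. Background

### 2.1. Graph Laplacian

Let $X=\{x_i\}_{i=1}^n\subset\mathbb R^D$ be an i.i.d. sample from $P$. We identify points with their indices. A *kernel* is a nonincreasing function $\kappa:[0,\infty)\to[0,1]$ with $\kappa(0)=1$. As in [18], the diagonal is kept:

$$K_{ij}=\kappa(|x_i-x_j|),\qquad d_i=\sum_jK_{ij},\qquad L=I-\mathsf D^{-1/2}K\mathsf D^{-1/2},$$

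where $\mathsf D=\operatorname{diag}(d_i)$. Let $0=\lambda_1\le\lambda_2\le\cdots$ be the eigenvalues of $L$. If $v$ is an eigenvector, then $f=\mathsf D^{-1/2}v$ solves

$$\sum_jK_{ij}(f_i-f_j)=\lambda d_if_i.\tag{1}$$

The $\lambda_k$ are the min–max values of $\mathcal E(f)/\sum_i d_if_i^2$, where $\mathcal E(f)=\frac12\sum_{i,j}K_{ij}(f_i-f_j)^2$.

### 2.2. Spectral Clustering

We study the algorithm of [18] with $m$ clusters.

**Algorithm 1.** Take orthonormal eigenvectors $v_1,\dots,v_m$ for $\lambda_1,\dots,\lambda_m$, with $v_1\propto\mathsf D^{1/2}\mathbf 1$. Scale each row of $[v_2,\dots,v_m]$ to unit length. Return an optimal $m$-means partition of the rows.

Our results hold for every choice of eigenvectors. For $m=2$ the output is the partition by the sign of $v_2$. This is the spectral relaxation of minimizing the normalized cut [16],

$$\operatorname{Ncut}(S)=\frac{\operatorname{cut}(S)}{V(S)},\qquad \operatorname{cut}(S)=\sum_{i\in S,\,j\notin S}K_{ij},\qquad V(S)=\frac{\operatorname{vol}S\,\operatorname{vol}S^c}{\operatorname{vol}X},$$

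where $\operatorname{vol}S=\sum_{i\in S}d_i$.

### 2.3. Notation

The letters $c,C$ denote positive constants that may change from line to line. They never depend on $n$. A *profile* is a kernel $\eta$ with $\eta(1)>0$ and $\eta(t)\to0$ as $t\to\infty$. At bandwidth $h$ it gives the kernel $\kappa(r)=\eta(r/h)$.

## 3. Main Results

### 3.1. Exact Recovery

**Assumption 3.1.** The regions $M_1,\dots,M_m$, $m\ge2$, are disjoint, compact, connected, smooth $d$-dimensional submanifolds of $\mathbb R^D$, possibly with boundary. The measure $P$ has a density on their union that is bounded above and below by positive constants.

We call this a *model*. Let $\delta$ be the smallest distance between two regions, and let $X_\alpha=X\cap M_\alpha$. Algorithm 1 is *exact* if it returns $\{X_1,\dots,X_m\}$. It is *consistent* if it is exact with probability tending to one.

Put $\rho_n=C_*(\log n/n)^{1/d}$ and

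$$\bar d=1+n\int_0^1r^{d-1}\kappa(r)\,dr,\qquad \Gamma=\min\Big\{\frac{\log n}{\log\log n},\ 1+\frac{\log n}{\bar d}\Big\}.$$

Here $\bar d$ is the order of the mean degree, and $\Gamma$ controls the ratio of the largest degree to the mean. For $p=1,2$ define

$$\sigma_p=\int_{\rho_n}^1r^{d+p-1}\kappa(r)\,dr,\qquad \Theta_p=\frac{\Gamma\,\kappa(\delta)}{\sigma_p},$$

with $\Theta_p=\infty$ if $\sigma_p=0$. Apart from the factor $\Gamma$, the number $\Theta_2$ compares the rate at which the random walk leaves a region with the rate at which it mixes inside one.

**Theorem 3.2.** *For every model there are constants $C_*,c_*,C$ and events $\Omega_n$ with $\mathbb P(\Omega_n)\to1$, on which the following holds for all kernels $\kappa$ simultaneously.*

1. *If $\Theta_2\le c_*$, the normalized rows in Algorithm 1 are within $C\Theta_2$ of each other inside each region, and at least $\sqrt2$ apart across regions. Algorithm 1 is then exact.*
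2. *If $m=2$ and $\Theta_1\le c_*$, then $\{X_1,X_2\}$ is the unique minimum normalized cut.*

The constants depend on the individual regions and on the density bounds. They do not depend on $\kappa$ or $\delta$. In particular, the kernel may be chosen from the data.

**Corollary 3.3.** *Let $\eta$ be a positive profile such that, for some $c>0$,*

$$s^{d+p}\eta(s)\ge c\,t^{d+p}\eta(t)\qquad\text{for }1\le s\le t.\tag{2}$$

*For every model there is $h_0>0$ such that, with probability tending to one, the following holds for all $h\in(0,h_0]$ at once. If $p=2$, Algorithm 1 is exact. If $p=1$ and $m=2$, the minimum normalized cut is exact.*

The Gaussian profile satisfies (2). Hence the hypothesis $\sqrt n\,h^{5d+3}\to\infty$ in the clustering result of [18] can be deleted, and no connectivity condition has to replace it.

### 3.2. A Necessary and Sufficient Condition

**Assumption 3.4.** The kernels $\kappa_n$ satisfy $\kappa_n(r)\to0$ for every $r>0$. There are $h_n\to0$ with $nh_n^d/\log n\to\infty$ and $\liminf\kappa_n(h_n)>0$.

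**Theorem 3.5.** *Under Assumption 3.4, Algorithm 1 is consistent for every model of dimension $d$ if and only if*

$$\kappa_n(r)=o\Big(\int_0^1s^{d+1}\kappa_n(s)\,ds\Big)\qquad\text{for every }r>0.\tag{L}$$

*If (L) fails, there is a model of two round spheres in $\mathbb R^{2d+2}$, each with a constant density, on which the probability of being exact tends to zero along a subsequence.*

**Corollary 3.6.** *Let $\eta$ be a profile. Algorithm 1 is consistent for every model of dimension $d$ and every $h_n\to0$ with $nh_n^d/\log n\to\infty$ if and only if (F) holds. The same is true if only sequences with $\sqrt n\,h_n^{5d+3}\to\infty$ are allowed.*

Theorem 3.5 also covers regularization by a constant weight [1]. For $\kappa_n(r)=\tau_n+(1-\tau_n)e^{-r^2/h_n^2}$ with $\tau_n\to0$, condition (L) reads $\tau_n=o(h_n^{d+2})$. Adding a constant that doubles the mean degree, so that $\tau_n\asymp h_n^d$, therefore destroys consistency.

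### 3.3. Polynomial Tails

For polynomial tails the failure affects a fixed fraction of the sample.

**Corollary 3.7.** *Let $\eta(t)=(1+t^2)^{-\beta/2}$ with $\beta>0$.*

1. *If $\beta\ge d+2$, Algorithm 1 is consistent for every model and every $h_n\to0$.*
2. *If $\beta\ge d+1$, the minimum normalized cut is consistent for every two-region model and every $h_n\to0$.*
3. *If $\beta<d+2$, there are a two-sphere model and $\theta>0$ with the following property. Whenever $h_n\to0$ and $nh_n^d/\log n\to\infty$, with probability tending to one each of $\{v_2>0\}$ and $\{v_2<0\}$ contains more than $\theta n$ points of $X_1$.*

Thus, for $d+1\le\beta<d+2$, the optimal cut is right and its relaxation can be wrong. An instance is the Cauchy kernel $1/(1+t^2)$ on two circles. Deterministic graphs with such a discrepancy go back to Guattery and Miller [12]. First moments of the kernel appear in the analysis of graph cuts in [11].

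## 4. Proof of Theorem 3.2: Exact Recovery

There are four steps. We count sample points in cells, prove Poincaré inequalities that add up the contributions of all scales, deduce a uniform bound for the graph Poisson equation, and apply it to the eigenvectors. Averaging over cells is a standard device. Step III adapts Stampacchia's truncation method [17].

### 4.1. Step I: Cell Counts and Degrees

Cover each region by the relative interiors of finitely many *patches*, each a bi-Lipschitz image of $[0,1]^d$. Since the region is connected, any two of its patches are linked by a chain of overlaps of positive measure.

A *cell of generation $k$* is the image of a dyadic cube of side $2^{-k}$. Its probability is comparable to $2^{-kd}$. Put $\nu_k=n2^{-kd}$. Let $k_n$ be the largest $k$ with $\nu_k\ge C_0\log n$, and let $k_n'$ be the largest $k$ with $\nu_k\ge1$.

The event $\Omega_n$ requires the following.

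- **(a)** Each cell of generation $k\le k_n$ contains between $2c_1\nu_k$ and $C\nu_k$ points. Each overlap of positive measure contains at least $cn$ points.
- **(b)** The counts in the cells of generation $k_n'$ are at most $C\log n/\log\log n$, and their squares sum to at most $Cn$.

For large $C_0$, Chernoff's bound and a union bound give (a) with probability tending to one. A count in (b) exceeds $t$ with probability at most $(C/t)^t$, and there are $O(n)$ such cells. The sum of squares has mean and variance $O(n)$. Hence $\mathbb P(\Omega_n)\to1$. From now on we work on $\Omega_n$.

**Lemma 4.1.** *For every kernel, $\operatorname{vol}X_\alpha\ge cn\bar d$, $\operatorname{vol}X\le Cn\bar d$, and $\max_id_i\le C\Gamma\bar d$.*

*Proof.* The last claim is equivalent to the two bounds
$$d_i\le C\bar d\,\frac{\log n}{\log\log n},\qquad d_i\le C(\bar d+\log n).$$
All four inequalities are preserved under mixtures of kernels. Since $\kappa=\int_0^1\mathbf 1\{\kappa>y\}\,dy$, we may assume that $\kappa$ is the indicator of an interval from $0$ to some $r\in[0,\infty]$. Then $\bar d\asymp1+n\bar r^d$, where $\bar r=\min(r,1)$.

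The diagonal gives $\operatorname{vol}X_\alpha\ge|X_\alpha|\ge cn$. If $r>0$, split $M_\alpha$ into at most $C\bar r^{-d}$ sets of diameter less than $r$. Cauchy–Schwarz then gives $\operatorname{vol}X_\alpha\ge cn^2\bar r^d$.

A cell of generation $k_n'$ lies within distance $r$ of at most $C(1+n\bar r^d)$ cells of that generation. Together with (b), this gives the bound on $\operatorname{vol}X$ and the first bound on $d_i$. Counting cells of generation $k_n$ and using (a) gives the second. ∎

### 4.2. Step II: Poincaré Inequalities at All Scales

Fix a region $M_\alpha$. Choose $\Lambda\ge1$ so that the union of two face-adjacent cells of generation $k$ has diameter at most $\ell_k=\Lambda2^{-k}$. Choose $C_*$ so that $\rho_n\ge\ell_{k_n}$.

Set $w_0=\kappa(\ell_0)$ and $w_k=\kappa(\ell_k)-\kappa(\ell_{k-1})\ge0$. By monotonicity,

$$K_{ij}\ge\sum_{k=0}^{k_n}w_k\mathbf 1\{|x_i-x_j|\le\ell_k\}.\tag{3}$$

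Summation by parts gives

$$s_p:=\sum_{k=0}^{k_n}w_k2^{-k(d+p)}\ge\frac12\sum_{k=0}^{k_n}\kappa(\ell_k)2^{-k(d+p)}\ge c\,\sigma_p.\tag{4}$$

For a set $Q$, let $E_{k,p}(u;Q)$ be the sum of $|u_i-u_j|^p$ over pairs in $Q$ at distance at most $\ell_k$.

**Lemma 4.2.** *Let $p\in\{1,2\}$ and $l\le k\le k_n$, and let $Q$ be a cell of generation $l$. Then*

$$\min_t\sum_{i\in Q}|u_i-t|^p\le C\,2^{p(k-l)}\nu_k^{-1}E_{k,p}(u;Q).\tag{5}$$

*Moreover,*

$$\sum_{i,j\in X_\alpha}K_{ij}|u_i-u_j|^p\ge cns_p\min_t\sum_{i\in X_\alpha}|u_i-t|^p.\tag{6}$$

*Proof.* Let $u_R$ be the mean of $u$ over a subcell $R$ of generation $k$, and write $E=E_{k,p}(u;Q)$. Jensen's inequality and (a) give

$$\sum_R\sum_{i\in R}|u_i-u_R|^p\le C\nu_k^{-1}E,\qquad \sum_{R\sim R'}|u_R-u_{R'}|^p\le C\nu_k^{-2}E,$$

where $\sim$ denotes face adjacency. The subcells form a grid of side $N=2^{k-l}$. The Poincaré inequality on this grid is

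$$\min_t\sum_R|u_R-t|^p\le CN^p\sum_{R\sim R'}|u_R-u_{R'}|^p.$$

Each $R$ contains at most $C\nu_k$ points, so (5) follows.

Now apply (5) with $l=0$ to each patch. Overlaps contain at least $cn$ points, so the minimizing constants of different patches can be compared along chains of overlaps. This gives

$$\min_t\sum_{i\in X_\alpha}|u_i-t|^p\le C2^{pk}\nu_k^{-1}E_{k,p}(u;X_\alpha).$$

Multiply by $w_k\nu_k2^{-pk}$, sum over $k$, and use (3). ∎

Let $\mathcal E_\alpha$ be the part of $\mathcal E$ coming from pairs in $X_\alpha$. Choose a median generation $k_*\le k_n$, so that

$$\sum_{k\le k_*}w_k2^{-k(d+2)}\ge\frac{s_2}2,\qquad \sum_{k\ge k_*}w_k2^{-k(d+2)}\ge\frac{s_2}2.\tag{7}$$

**Lemma 4.3.** *Let $u$ be a function on $X_\alpha$ with support $S$.*

1. *If $|S|\le|X_\alpha|/2$, then $\mathcal E_\alpha(u)\ge cns_2\sum u_i^2$.*
2. *If $l\le k_*$ and $|S|\le c_1\nu_l$, then $\mathcal E_\alpha(u)\ge c4^lns_2\sum u_i^2$.*

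*Proof.* If $u$ vanishes on at least half of a finite set $Y$, then $\sum_Yu_i^2\le6\min_t\sum_Y(u_i-t)^2$. Part 1 therefore follows from (6).

In part 2, $u$ vanishes on at least half the points of every cell of generation $l$. Summing (5) over these cells gives, for $k_*\le k\le k_n$,

$$\sum u_i^2\le C4^{k-l}\nu_k^{-1}E_{k,2}(u;X_\alpha).$$

Multiply by $w_k\nu_k4^{l-k}$, sum over $k\ge k_*$, and use (3) and (7). ∎

### 4.3. Step III: A Uniform Bound for the Poisson Equation

**Lemma 4.4.** *Suppose $\sigma_2>0$ and*

$$\Big|\sum_{j\in X_\alpha}K_{ij}(u_i-u_j)\Big|\le G\qquad\text{for all }i\in X_\alpha.$$

*Then $\max_{X_\alpha}u-\min_{X_\alpha}u\le CG/(n\sigma_2)$.*

*Proof.* We may assume $G>0$, since the case $G=0$ follows by a limit. Let $S_t=\{i\in X_\alpha:u_i>t\}$ and $g=(u-t)_+$. Since $(g_i-g_j)^2\le(g_i-g_j)(u_i-u_j)$,

$$\mathcal E_\alpha(g)\le\sum_ig_i\sum_{j\in X_\alpha}K_{ij}(u_i-u_j)\le G|S_t|^{1/2}\|g\|_2.$$

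Whenever Lemma 4.3 provides a bound $\mathcal E_\alpha(g)\ge A\|g\|_2^2$, Chebyshev's inequality gives

$$|S_{t+\tau}|\le|S_t|\Big(\frac G{A\tau}\Big)^2\qquad(\tau>0).\tag{8}$$

Start from a median $t_{\rm med}$ of $u$. By (8) and part 1 of Lemma 4.3, the level $t_0=t_{\rm med}+CG/(ns_2)$ satisfies $|S_{t_0}|\le c_1\nu_0$.

Suppose $l<k_*$ and $|S_{t_l}|\le c_1\nu_l$. By (8) and part 2 of Lemma 4.3, the level $t_{l+1}=t_l+C4^{-l}G/(ns_2)$ satisfies $|S_{t_{l+1}}|\le c_1\nu_{l+1}$. The increments are summable, so we reach a level

$$t_*\le t_{\rm med}+CG/(ns_2)\qquad\text{with}\qquad|S_{t_*}|\le c_1\nu_{k_*}.$$

Continuing the iteration down to a single point could lose a factor $\log n$. We finish instead with the longer edges. Let $i$ maximize $u$, and suppose $u_i>t_*$. For $k\le k_*$, a cell of generation $k$ containing $x_i$ has at least $c_1\nu_k$ points outside $S_{t_*}$. All differences $u_i-u_j$ are nonnegative, so (3) and (7) give

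$$G\ge(u_i-t_*)\,c_1\sum_{k\le k_*}w_k\nu_k\ge(u_i-t_*)\,\frac{c_1ns_2}2.$$

Thus $\max u\le t_{\rm med}+CG/(ns_2)$. Apply the same argument to $-u$ and use (4). ∎

### 4.4. Step IV: Eigenvectors and Cuts

*Proof of part 1.* If $u$ is constant on each region, then $\mathcal E(u)\le2n\kappa(\delta)\sum u_i^2$. The min–max principle and Lemma 4.1 give

$$\lambda_m\le Cn\kappa(\delta)/\bar d.$$

Let $f^k=(\operatorname{vol}X)^{1/2}\mathsf D^{-1/2}v_k$ for $k\le m$. These functions are orthonormal for the weights $d_i/\operatorname{vol}X$, and we may take $f^1\equiv1$. By (1), for $i\in X_\alpha$,

$$\Big|\sum_{j\in X_\alpha}K_{ij}(f^k_i-f^k_j)\Big|\le\big(\lambda_md_i+2n\kappa(\delta)\big)\|f^k\|_\infty\le C\Gamma n\kappa(\delta)\|f^k\|_\infty.$$

By Lemma 4.4, $f^k$ oscillates by at most $C\Theta_2\|f^k\|_\infty$ on each region.

Put $\pi_\alpha=\operatorname{vol}X_\alpha/\operatorname{vol}X$. Lemma 4.1 gives $c\le\pi_\alpha\le1-c$. For small $c_*$ we have $|f^k|\ge\|f^k\|_\infty/2$ throughout some region. The normalization then forces $\|f^k\|_\infty\le C$.

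Let $z_\alpha$ be the vector $(f^1,\dots,f^m)$ at one point of $X_\alpha$, and let $Z$ be the square matrix with rows $\sqrt{\pi_\alpha}\,z_\alpha$. Orthonormality gives $Z^{\mathsf T}Z=I+O(\Theta_2)$, hence $ZZ^{\mathsf T}=I+O(\Theta_2)$. The vectors $y_i=(f^2_i,\dots,f^m_i)$ therefore satisfy

$$\langle y_i,y_j\rangle=\frac{\mathbf 1\{\alpha=\alpha'\}}{\pi_\alpha}-1+O(\Theta_2),\qquad i\in X_\alpha,\ j\in X_{\alpha'}.$$

In particular $|y_i|\ge c$, and vectors from different regions have negative inner product. The normalized rows are $y_i/|y_i|$, so both distance claims follow.

The true partition has $m$-means cost at most $Cn\Theta_2^2$. Each region has at least $cn$ points. In an optimal solution, each region therefore has a center within $C\Theta_2$ of all its rows. For small $c_*$ these $m$ centers are distinct, and each row is strictly closest to the center of its own region. The optimal partition is thus the true one. ∎

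*Proof of part 2.* Let $N_0=\operatorname{Ncut}(X_1)$. By Lemma 4.1, $N_0\le Cn\kappa(\delta)/\bar d$.

Given $S\subset X$, let $S_0\in\{\emptyset,X_1,X_2,X\}$ minimize $q=|S\triangle S_0|$. In all four cases $\operatorname{cut}(S_0)=N_0V(S_0)$.

By (6) with $p=1$ and $u=\mathbf 1_S$, the edges inside the regions contribute at least $cn\sigma_1q$ to $\operatorname{cut}(S)$. The edges between regions contribute at least $\operatorname{cut}(S_0)-n\kappa(\delta)q$. Also $|V(S)-V(S_0)|\le C\Gamma\bar d\,q$. Hence

$$\operatorname{cut}(S)-N_0V(S)\ge nq\big(c\sigma_1-C\Gamma\kappa(\delta)\big).$$

For small $c_*$ this is positive whenever $q\ge1$. ∎

## 5. Proof of Theorem 3.5: The Sharp Condition

Assumption 3.4 gives $\bar d\ge cnh_n^d$, so $\Gamma\le2$ for large $n$. It also gives $\int_0^1r^{d+1}\kappa_n\,dr\ge ch_n^{d+2}$. The part of this integral below $\rho_n$ is at most $\rho_n^{d+2}=o(h_n^{d+2})$. Thus (L) implies $\Theta_2\to0$, and sufficiency follows from Theorem 3.2.

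For necessity, we show that a region of small mass is too strongly attached to a heavier one to be a sign class of $v_2$.

### 5.1. Step I: A Constraint on Sign Classes

The next lemma is a version of Dobrushin's contraction bound [8].

**Lemma 5.1.** *Let $S$ be $\{v_2>0\}$ or $\{v_2<0\}$, and put $q_i=d_i^{-1}\sum_{j\in S}K_{ij}$. Then*

$$1-\lambda_2\le\max_{i\in S}q_i-\min_{i\notin S}q_i.$$

*Proof.* Take $f=\pm\mathsf D^{-1/2}v_2$ with $S=\{f>0\}$. Since $\sum d_if_i=0$,

$$F:=\sum_{i\in S}d_if_i=\sum_{i\notin S}d_i|f_i|>0.$$

Summing (1) over $S$ gives $(1-\lambda_2)F=\sum_jq_jd_jf_j$. The right side is at most $(\max_Sq-\min_{S^c}q)F$. ∎

### 5.2. Step II: Two Orthogonal Spheres

Suppose (L) fails. Pass to a subsequence on which

$$\kappa_n(r_0)\ge c_0\int_0^1r^{d+1}\kappa_n(r)\,dr$$

for some $r_0,c_0>0$. By monotonicity we may assume $r_0\le1/2$. Rescale lengths, and $h=h_n$, so that $r_0$ becomes $\sqrt2$. Writing $\kappa=\kappa_n$, we obtain

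$$\sigma:=\int_0^2r^{d+1}\kappa(r)\,dr\le Cb,\qquad b:=\kappa(\sqrt2).\tag{9}$$

Let $M_1=\mathbb S^d\times\{0\}$ and $M_2=\{0\}\times\mathbb S^d$ in $\mathbb R^{2d+2}$. Give them uniform measures of masses $1-\epsilon$ and $\epsilon$, where $\epsilon\le1/4$ will be chosen small. **Every edge between the two regions has weight exactly $b$.**

In this section and the next, constants attached to this model do not depend on $\epsilon$, although the $o(\cdot)$ terms may. All sample estimates hold with probability tending to one. Write $n_\alpha=|X_\alpha|$ and $\hat\epsilon=n_2/n=\epsilon+o(1)$.

For independent uniform $x,y\in\mathbb S^d$ and $\ell=|x-y|$, define

$$a=\mathbb E\,\kappa(\ell),\qquad w=\mathbb E|\kappa(\ell)-b|,\qquad a_1=\mathbb E\big[(\kappa(\ell)-b)\langle x,y\rangle\big].$$

Since $\ell\le\sqrt2$ with probability $1/2$, we have $b\le2a$ and $w\le3a$. Assumption 3.4 gives $w\ge ch^d$.

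The product in the definition of $a_1$ is nonnegative. On each hemisphere, $|\kappa(\ell)-b|$ is a nondecreasing function of $|\langle x,y\rangle|$. Chebyshev's association inequality therefore gives

$$a_1\ge w\,\mathbb E|\langle x,y\rangle|=cw.\tag{10}$$

The variable $\kappa(\ell)-b$ is bounded by $1$ and has second moment at most $w$, and $nw/\log n\to\infty$. Condition on the labels and on $x_i$, and apply Bernstein's inequality and a union bound. Uniformly over $i\in X_\alpha$, this gives

$$
\begin{aligned}
A_i:=\frac1{n_\alpha}\sum_{j\in X_\alpha}K_{ij}&=a+o(w),\\
\frac1{n_\alpha}\sum_{j\in X_\alpha}|K_{ij}-b|&=w+o(w),\\
\frac1{n_\alpha}\sum_{j\in X_\alpha}(K_{ij}-b)\,x_j&=a_1x_i+o(w).
\end{aligned}\tag{11}
$$

The diagonal terms are $O(1/n_\alpha)=o(w)$. In particular, the degrees on $X_1$ are of order $na$ and agree up to a factor $1+o(1)$. The degrees on $X_2$ are at most $Cn(\epsilon a+b)$.

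We need one more estimate. Monotonicity gives $\kappa(\ell)\ell^{d+2}\le C\sigma$, and we have $\sigma\ge ch^{d+2}$. Treating $\ell\ge h$ and $\ell<h$ separately, we find $\kappa(\ell)\ell^2\le C\sigma h^{-d}$. Also $\mathbb E\,\kappa(\ell)\ell^2\le C\sigma$. Bernstein's inequality and (9) give

$$\sum_{j\in X_1}K_{ij}|x_i-x_j|^2\le Cn\sigma\le Cnb\qquad(i\in X_1).\tag{12}$$

### 5.3. Step III: Two Bounds on the Second Eigenvalue

Let $\xi_i$ be the first coordinate of $x_i$. Put $u_i=\xi_i-t$ on $X_1$ and $u_i=0$ on $X_2$, with $t$ chosen so that $\sum d_iu_i=0$. The degrees on $X_1$ are asymptotically equal, so $t=o(1)$ and $\sum d_iu_i^2\asymp n^2a$.

By (12), $\mathcal E(u)\le Cn^2b+bn_2\sum u_i^2\le Cn^2b$. Hence

$$\lambda_2\le C_1\,b/a.\tag{13}$$

On the other hand, (10) and (11) give

$$\sum_{i,j}K_{ij}u_iu_j\ge\sum_{i,j\in X_1}(K_{ij}-b)u_iu_j=n_1^2\Big(\frac{a_1}{d+1}+o(w)\Big)\ge cn^2w.$$

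The first inequality drops the term $b(\sum u_i)^2$. Hence

$$1-\lambda_2\ge c_2\,w/a.\tag{14}$$

The second bound is needed for kernels that are nearly flat across the whole data set.

### 5.4. Step IV: The Contradiction

Suppose Algorithm 1 is exact. Then Lemma 5.1 applies with $S=X_2$, and

$$q_i=\frac{\hat\epsilon A_i}{\hat\epsilon A_i+(1-\hat\epsilon)b}\quad(i\in X_2),\qquad q_j=\frac{\hat\epsilon b}{(1-\hat\epsilon)A_j+\hat\epsilon b}\quad(j\in X_1).$$

First, the lemma gives

$$\lambda_2\ge1-\max_{X_2}q\ge\frac{cb}{\epsilon a+b}.$$

Comparison with (13) yields $a\le C(\epsilon a+b)$. For small $\epsilon$ we conclude that $a\le C_2b$.

Second, (11) gives $|A_i-b|\le2w$ for every $i$, and both denominators above are at least $cb$. Subtracting $\hat\epsilon$ from each fraction, we obtain $|q_i-\hat\epsilon|\le C\epsilon w/b$ for every $i$. Lemma 5.1 now gives

$$1-\lambda_2\le C\epsilon\,w/b\le CC_2\,\epsilon\,w/a.$$

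Since $w>0$, this contradicts (14) for small $\epsilon$. ∎

## 6. Proofs of the Corollaries

### 6.1. Corollary 3.3: No Lower Bound on the Bandwidth

Put $\delta'=\min(\delta,1)$. For $\max(h,\rho_n)\le r\le\delta'$, condition (2) gives $r^{d+p}\kappa(r)\ge c\kappa(\delta)$, where $c$ now depends on $\delta$. Thus

$$\sigma_p\ge c\,\kappa(\delta)\log\frac{\delta'}{\max(h,\rho_n)}.$$

If $\rho_n\le h<\delta'$, then $\bar d\ge c\log n$, so $\Gamma\le C$ and $\Theta_p\le C/\log(\delta'/h)$.

If $h<\rho_n$, the logarithm is at least $c\log n$, while $\Gamma\le\log n/\log\log n$. Hence $\Theta_p\le C/\log\log n$.

For small $h_0$ and large $n$, we therefore have $\Theta_p\le c_*$ for all $h\le h_0$. Apply Theorem 3.2. ∎

### 6.2. Corollary 3.6: The Domain of Attraction

Let $\psi(t)$ be the ratio in (F). For $\kappa(r)=\eta(r/h)$ and $r\le1$,

$$\frac{\kappa(r)}{\int_0^1s^{d+1}\kappa(s)\,ds}\le r^{-d-2}\,\psi(r/h),$$

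with equality at $r=1$. So (F) implies (L) along every sequence $h_n\to0$.

If (F) fails, choose $t_j\to\infty$ with $\psi(t_j)\ge c$. Let $h_n=1/t_{j(n)}$, where $j(n)\to\infty$ slowly enough that $\sqrt n\,h_n^{5d+3}\to\infty$. Then Assumption 3.4 holds and (L) fails. Apply Theorem 3.5. ∎

To connect this with the classical criterion, put $U(t)=\int_0^ts^{d+1}\eta(s)\,ds$. Condition (F) says that $tU'(t)/U(t)\to0$, so $U$ is slowly varying. The converse follows from $U(t)-U(t/2)\ge ct^{d+2}\eta(t)$. Slow variation of this truncated second moment characterizes attraction to the Gaussian law [9].

### 6.3. Corollary 3.7: Polynomial Tails

Parts 1 and 2 follow from Corollary 3.3.

For part 3, use the unit spheres of Section 5.2. When $\beta<d+2$, both $\sigma$ and $b$ are of order $h^\beta$. Thus (9) holds along every allowed sequence, with a constant depending only on $d$ and $\beta$. Estimates (11)–(14) are therefore available. Moreover,

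$$\kappa(r)/b\to(\sqrt2/r)^\beta\quad\text{locally uniformly on }(0,2].$$

Fix a small $r_1>0$ and put $\theta=r_1^d$. Suppose that one of the two sign classes, $S$, contains at most $\theta n$ points of $X_1$.

*Case $\beta\ge d$.* Here $a/b\to\infty$. Put $e_i=\sum_{j\notin S}K_{ij}$. Lemma 5.1 gives $\lambda_2\ge\min_{i\in S}e_i/d_i$.

For $i\in X_2$ we have $e_i\ge nb/4$, so $e_i/d_i\ge cb/(\epsilon a)$ for large $n$.

For $i,j\in X_1$ we have $K_{ij}\ge cb\max(|x_i-x_j|,r_1)^{-d}$. By Hoeffding's inequality,

$$\sum_{j\in X_1}\max(|x_i-x_j|,r_1)^{-d}\ge cn\log(1/r_1)$$

uniformly in $i$. Deleting $\theta n$ terms removes at most $n$ from this sum. Therefore

$$\frac{e_i}{d_i}\ge c\,\frac ba\big(\log(1/r_1)-C\big)\qquad(i\in X_1).$$

For small $\epsilon$ and $r_1$, both lower bounds exceed $C_1b/a$. This contradicts (13).

*Case $\beta<d$.* Here $a\asymp w\asymp b$, so (14) gives $1-\lambda_2\ge c$. All degrees are at least $cnb$.

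For $i\in X_1$, Bernstein's inequality shows that the points of $X_1$ within distance $r_1$ of $x_i$ contribute at most $Cnb\,r_1^{d-\beta}$ to $d_i$. Consequently,

$$\sum_{j\in S}K_{ij}\le Cnb\,r_1^{d-\beta}+\theta n\kappa(r_1)+n_2b\le Cnb\,(r_1^{d-\beta}+\epsilon).$$

For $i\in X_2$, the same sum is at most $2n_2a+\theta nb$. Lemma 5.1 now gives $1-\lambda_2\le C(r_1^{d-\beta}+\epsilon)$, which is a contradiction for small $\epsilon$ and $r_1$. ∎

## 7. Conclusion

Above the connectivity scale, spectral clustering separates all disjoint $d$-dimensional manifolds exactly when the kernel satisfies the condition of the central limit theorem. Neither exponential decay nor finite variance is necessary. Under the regularity condition (2), recovery is exact at every sufficiently small bandwidth.

Three questions remain. First, our necessity result assumes $nh^d/\log n\to\infty$, and we do not have a sharp condition for irregular kernels below that scale. Second, Lemma 4.1 uses the diagonal of $K$ at very small bandwidths, so Corollary 3.3 does not cover the zero-diagonal Laplacian of [14]. Third, our counterexample lives in $\mathbb R^{2d+2}$, and it is natural to ask whether (L) is already necessary for hypersurfaces.
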